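# A short proof of the Wahl–Espinasse positivity theorem for regression under shape constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Wahl and Espinasse gave explicit linear inequalities on the coefficients of a sum of power functions which force it to be nonnegative on the unit cube. They extended the result to nested families of functions satisfying a second-difference condition. This paper proves their theorem, in any number of variables, from one observation: for fixed $x$, the values of the basis functions lie on a convex broken line. No linear system is solved and no function is differentiated. The accompanying claim that their simplex lies in every enclosing simplex is false, already for three power functions. Two correct optimality statements are proved in its place.

**Keywords.** shape constraints, linear constraints, positivity, convex sequences, power functions

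# 1 Introduction

A regression function is often required to be monotone, convex or bounded. Each requirement says that some function $P$, linear in the unknown coefficients, is nonnegative on the whole domain. Wahl and Espinasse [11] replace this infinite family of conditions by finitely many sufficient linear ones, so that the fit becomes a quadratic program.

Their central result is the sufficiency of these constraints: Theorem 4 of [11], with Theorems 1 and 3 as its univariate forms. I call it the *positivity theorem*. Their proof solves a linear system for the barycentric coordinates of the curve $x\mapsto(x^{d_0},\dots,x^{d_m})$ in a simplex. It then finds the signs of the resulting trinomials by factoring and differentiating. Tensor products and a projection argument give the multivariate case.

The key idea here is to freeze $x$ and let the exponent vary. The function $s\mapsto x^s$ is convex, and the vertices of the simplex become ramps, each bending at a different node. The signs of the barycentric coordinates can then be read off without computing them. The same argument covers the general families of [11], whose second-difference condition is this very convexity.

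The positivity theorem is proved at full strength. The optimality theorems of [11] (Theorems 2 and 5) cannot be, because they are false as stated. I give counterexamples and corrected statements, none of which is used in the main proof.

Section 2 discusses earlier work. Sections 3 and 4 treat one and several variables, and Section 5 gives examples. Proofs are in the Appendix, where part A.1 is the entire proof of the positivity theorem.

# 2 Selected bibliography

All references to [11] are to its first version, which contains the only proof of the full positivity theorem that I know. I could not consult the later revisions. As I recall, the last one uses Chebyshev systems and osculating simplices, so it may overlap with the smaller simplex of Section 4.

Decomposing a convex broken line into ramps is a classical device of majorization theory, due to Hardy, Littlewood and Pólya [5]. Fuchs [4] obtained weighted inequalities of this kind through summation by parts; see also Popoviciu [10]. The closest statement I know is that of Fejzić and Živojević [3], who characterize the nodes and weights for which $\sum_i a_i\varphi(b_i)\ge0$ for every convex $\varphi$. Lemma 1 below is a form of the classical decomposition. My contribution is to recognize the positivity theorem as an instance of it. The passage to several variables by multiplying weights is that of [11].

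For power functions alone there is another short route, in the tradition of Laguerre's rules of signs [7]. It uses the identity $x^d=(\log x)^2\int_0^\infty(s-d)_+\,x^s\,ds$ for $0<x<1$. That route requires an integral transform and does not reach the general families.

The smaller simplex of Section 4 comes from the generalized Bernstein basis of Hirschman and Widder [6] and Gelfond, studied by Ait-Haddou, Sakane and Nomura [1]. Its minimality is a geometric form of the optimal stability found by Farouki and Goodman [2] for the Bernstein basis, and extended by Peña [9] and by Lyche and Peña [8]. My proof of minimality adapts their ideas.

None of these results is assumed below.

# 3 Univariate case

## 3.1 First approach: a quadratic polynomial

For $P(x)=\alpha_0+\alpha_1x+\alpha_2x^2$, the constraints of [11] ask that $\alpha$ have a nonnegative scalar product with each of

$$(1,0,0),\qquad(1,\tfrac12,0),\qquad(1,1,1).$$

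Plot the entries of these vectors above the exponents $0,1,2$. The first is a ramp reaching zero at $1$, the second is a ramp reaching zero at $2$, and the third is constant.

Plotted in the same way, $(1,x,x^2)$ is nonnegative, nonincreasing and convex for $x\in[0,1]$. It is therefore a nonnegative combination of the two ramps and the constant, and so $P(x)\ge0$. The general case works in the same way.

## 3.2 The case of power law functions

Fix nodes $0\le d_0<d_1<\dots<d_m$, and write $u_+=\max(u,0)$. Define

$$r_j(s)=\Big(1-\frac{s}{d_{j+1}}\Big)_+\quad(0\le j<m),\qquad r_m(s)=1,$$

and let $T_j=(r_j(d_0),\dots,r_j(d_m))$. The constraints of [11] are $\langle\alpha,T_j\rangle\ge0$ for all $j$, that is,

$$\sum_{i=0}^{j}\frac{d_{j+1}-d_i}{d_{j+1}}\,\alpha_i\ge0\quad(0\le j<m),\qquad\sum_{i=0}^m\alpha_i\ge0.\tag{1}$$

For $t\in\mathbb R^{m+1}$, let $L_t$ be the broken line on $[d_0,\infty)$ which joins the points $(d_i,t_i)$ and is horizontal after $d_m$. Call $t$ *admissible* if $L_t$ is convex and $t_m\ge0$. Explicitly,

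$$\frac{t_0-t_1}{d_1-d_0}\ge\frac{t_1-t_2}{d_2-d_1}\ge\dots\ge\frac{t_{m-1}-t_m}{d_m-d_{m-1}}\ge0,\qquad t_m\ge0.\tag{2}$$

**Lemma 1.** *A vector is admissible if and only if it is a nonnegative combination of $T_0,\dots,T_m$.*

**Theorem 1** ([11], Theorem 1). *For $x\in[0,1]$, the vector $(x^{d_0},\dots,x^{d_m})$ is admissible, with the convention $0^0=1$. If (1) holds, then $\sum_i\alpha_ix^{d_i}\ge0$ on $[0,1]$.*

When $d_0=0$, the simplex $(P_m)$ with vertices $T_j$ thus encloses the curve $(C_m)=\{(x^{d_i})_i:0\le x\le1\}$ in the hyperplane $t_0=1$. Theorem 2 of [11] asserts that every convex polytope with $m+1$ vertices enclosing $(C_m)$ also contains $(P_m)$. This is not so.

**Proposition 1.** *For every $m\ge2$ and all exponents $0=d_0<\dots<d_m$, some simplex with $m+1$ vertices contains $(C_m)$ but not $T_1$.*

## 3.3 Generalization to other families

Only the admissibility of the power functions matters.

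**Theorem 2** (contains [11], Theorem 3). *Suppose that $f(x)=(f_0(x),\dots,f_m(x))$ is admissible for every $x\in[0,1]$. If (1) holds, then $\sum_i\alpha_if_i(x)\ge0$ on $[0,1]$.*

Theorem 3 of [11] takes the nodes $d_i=f_i'(1)$, with $0=d_0<\dots<d_m$, and assumes:

- (H1) $1=f_0\ge f_1\ge\dots\ge f_m\ge0$;
- (H2) $\dfrac{f_i-f_{i+1}}{d_{i+1}-d_i}\ge\dfrac{f_{i+1}-f_{i+2}}{d_{i+2}-d_{i+1}}$ for $0\le i\le m-2$;
- (H3) $f_i(0)=f_i'(0)=0$ and $f_i(1)=1$ for $i\ge1$.

For $m=1$, the bounds on $f_1$ in (H1) are left implicit there. Condition (H2) is the chain of comparisons in (2), and (H1) supplies the last two inequalities of (2). So Theorem 2 applies. It needs neither (H3) nor any relation between the nodes and the derivatives.

# 4 Multivariate case

For each $k=1,\dots,v$, take nodes $0\le d^k_0<\dots<d^k_{m_k}$, the corresponding vectors $T^k_j$, and a family $f^k=(f^k_0,\dots,f^k_{m_k})$. The multi-indices $I$ and $J$ range over $\prod_k\{0,\dots,m_k\}$, a set with $N=\prod_k(m_k+1)$ elements. Put

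$$T_J=T^1_{j_1}\otimes\dots\otimes T^v_{j_v},\qquad F(x)=f^1(x_1)\otimes\dots\otimes f^v(x_v),$$

$$P(x)=\langle\alpha,F(x)\rangle=\sum_I\alpha_I\,f^1_{i_1}(x_1)\cdots f^v_{i_v}(x_v).$$

A model which omits some products is included by setting their coefficients to zero.

**Theorem 3** (positivity theorem; contains [11], Theorem 4 and Corollary 3). *Suppose that each $f^k$ takes admissible values on $[0,1]$, as power functions and families satisfying (H1) and (H2) do. If the $N$ constraints $\langle\alpha,T_J\rangle\ge0$ hold, then $P\ge0$ on $[0,1]^v$.*

The multivariate optimality claim, Theorem 5 of [11], fails already for $v=1$ by Proposition 1. Two statements can replace it. The first says that the constraints cannot be weakened if only the nodes are known.

**Proposition 2.** *Fix $\alpha$ and the nodes, with all $d^k_0=0$. Suppose that $P\ge0$ on $[0,1]^v$ for every choice of families satisfying (H1)–(H3) and $(f^k_i)'(1)=d^k_i$. Then $\langle\alpha,T_J\rangle\ge0$ for every $J$.*

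The second concerns power functions, with all $d_0^k=0$ and all $N$ products retained. Let $V=F([0,1]^v)$. Call a simplex containing $V$ *minimal* if no strictly smaller convex polytope with at most $N$ vertices contains $V$, where "smaller" refers to inclusion. In each variable, define vectors $G_0,\dots,G_m$ by

$$G_j(i)=\prod_{l=j+1}^m\Big(1-\frac{d_i}{d_l}\Big)\qquad(0\le i\le m),$$

and let $G_J$ be their tensor products.

**Theorem 4.** *For a full tensor product of power functions with all $d^k_0=0$, the simplex $\operatorname{conv}\{G_J\}$ contains $V$, is minimal, and is contained in $\operatorname{conv}\{T_J\}$. The simplex $\operatorname{conv}\{T_J\}$ is itself minimal if and only if $m_k\le2$ for every $k$.*

# 5 Examples

The constant coordinate $t_0=1$ is omitted in this section.

## 5.1 The parabola

The triangle with vertices $(0,-\frac14)$, $(\frac54,1)$, $(0,1)$ contains the arc $(x,x^2)$, because $x^2\ge x-\frac14$. It misses the vertex $(\frac12,0)$ of $(P_2)$.

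## 5.2 The twisted cubic

The simplex $(P_3)$ has vertices $(0,0,0)$, $(\frac12,0,0)$, $(\frac23,\frac13,0)$, $(1,1,1)$. However,

$$(x,x^2,x^3)=(1-x)^3(0,0,0)+3x(1-x)^2(\tfrac13,0,0)+3x^2(1-x)(\tfrac23,\tfrac13,0)+x^3(1,1,1).$$

The weights are nonnegative and sum to $1$. So $\frac12$ can be replaced by $\frac13$, giving a strictly smaller enclosing simplex.

Hence Theorem 2 of [11] fails even among simplices which lie in the unit cube and have the ends of the curve as vertices. The induction in [11] needs a certain projection to be a simplex, whereas this tetrahedron projects onto a quadrilateral in the $(t_1,t_2)$ plane.

# 6 Perspectives and Conclusions

The constraints of Wahl and Espinasse test the coefficients against ramps and a constant, and these generate all admissible vectors. This explains both why the constraints suffice and why they are exact for the class of families as a whole.

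For power functions with a constant term, Theorem 4 supplies the same number of constraints, $\langle\alpha,G_J\rangle\ge0$, which are never more restrictive. Their effect on actual fits is not examined here.

# Appendix: proofs

## A.1 The positivity theorem

**Lemma 1.**

*Proof.* Since $r_j(d_j)>0$ and $r_j(d_i)=0$ for $i>j$, the $T_j$ form a triangular basis. Write $t=\sum_j\lambda_jT_j$. Then $L_t=\sum_j\lambda_jr_j$, because both sides agree at the nodes, are affine between them, and are constant after $d_m$.

At $d_{j+1}$ only $r_j$ changes slope, and its slope increases. So $L_t$ is convex if and only if $\lambda_0,\dots,\lambda_{m-1}\ge0$. At $d_m$ only $r_m$ is nonzero, so $t_m=\lambda_m$. □

**Theorems 1, 2 and 3.**

*Proof.* For $0<x\le1$, the function $s\mapsto x^s$ is convex, nonincreasing and nonnegative. Its values at the nodes therefore satisfy (2), and the case $x=0$ follows by continuity. It remains to prove Theorem 3, whose case $v=1$ gives the other two.

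Fix $x$. By Lemma 1, $f^k(x_k)=\sum_j\lambda^k_jT^k_j$ with all $\lambda^k_j\ge0$. Hence

$$P(x)=\sum_J\lambda^1_{j_1}\cdots\lambda^v_{j_v}\,\langle\alpha,T_J\rangle\ge0.\qquad\square$$

## A.2 Optimality

**Proposition 1.**

*Proof.* Put $p=d_2/d_1>1$ and $a=1-d_1/d_2>0$. On the hyperplane $t_0=1$, take the affine coordinates

$$y_2=t_2-a^p-pa^{p-1}(t_1-a),\qquad y_i=t_i\quad(1\le i\le m,\ i\ne2).$$

On the curve $t_2=t_1^p$, so $y_2\ge0$ by convexity. The other $y_i$ are also nonnegative there. For $R$ large, the simplex $\{y\ge0,\ \sum_iy_i\le R\}$ therefore contains the curve. At $T_1$ we have $t_1=a$ and $t_2=0$, so $y_2=-a^p<0$. □

**Proposition 2.**

*Proof.* Let $\theta(x)=16x^2(1-x)^2$ and $\varphi(x)=e^{1-1/x}$, with $\varphi(0)=0$. Both map $[0,1]$ into itself. In one variable, for a given $j$, set

$$f(x)=(1-\theta(x))\,\big(\varphi(x)^{d_i}\big)_i+\theta(x)\,T_j.$$

This is a convex combination of admissible vectors, and $f_0=1$. So (H1) and (H2) hold.

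The function $\theta$ has double zeros at $0$ and $1$. For $i\ge1$, the function $\varphi^{d_i}$ has value and derivative $0$ at $0$, and has value $1$ and derivative $d_i$ at $1$. So (H3) holds and $f_i'(1)=d_i$.

Finally, $f(\frac12)=T_j$. Choosing $j=j_k$ in the $k$-th variable gives $\langle\alpha,T_J\rangle=P(\frac12,\dots,\frac12)\ge0$. □

**Theorem 4.**

*Proof.* Start with one variable. We have $G_j(i)>0$ for $i\le j$, $G_j(i)=0$ for $i>j$, and $G_j(0)=1$. So the $G_j$ form a basis, and

$$(x^{d_i})_i=\sum_jB_j(x)G_j,\qquad\sum_jB_j=1,$$

where the $B_j$ form a basis of the span of the $x^{d_i}$. The coordinates of $P=\sum_i\alpha_ix^{d_i}$ in this basis are

$$b_j(P)=\langle\alpha,G_j\rangle=\Big[\prod_{l>j}\Big(1-\frac{x}{d_l}\frac{d}{dx}\Big)P\Big](1).\tag{3}$$

In several variables, $F=\sum_JB_JG_J$ with $B_J(x)=\prod_kB^k_{j_k}(x_k)$.

1. *The simplex contains $V$.* It suffices to show, in one variable, that $P\ge0$ whenever all $b_j(P)\ge0$, since this gives $B_j\ge0$. The case $m=0$ is clear. For $m\ge1$, the function $Q=P-xP'/d_m$ involves only the exponents $d_0,\dots,d_{m-1}$. Relative to these, $b_j(Q)=b_j(P)$ for $j<m$, so $Q\ge0$ by induction. Then
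$$(x^{-d_m}P)'=-d_mx^{-d_m-1}Q\le0,$$
and so $x^{-d_m}P(x)\ge P(1)=b_m(P)\ge0$ on $(0,1]$. Continuity handles $x=0$.

2. *Comparison of the two simplices.* The vector $G_j$ lists the values at the nodes of $r_jr_{j+1}\cdots r_m$. A product of nonnegative, nonincreasing convex functions has the same three properties, so $G_j$ is admissible. By Lemma 1 it is a nonnegative combination of the $T_l$, and coordinate $0$ shows that the weights sum to $1$. Taking tensor products gives $\operatorname{conv}\{G_J\}\subset\operatorname{conv}\{T_J\}$.

   If $m\le2$, then $G_j=T_j$ for all $j$. If $m\ge3$, then $T_1\notin\operatorname{conv}\{G_j\}$. Indeed, $T_1(2)=0$ allows only $G_0$ and $G_1$ to occur, while $T_1(1)>G_1(1)>G_0(1)$.

   In several variables, keep only the coordinates $I$ which vanish outside position $k$. This projection sends $T_J$ to $T^k_{j_k}$ and $G_J$ to $G^k_{j_k}$. So the two simplices coincide exactly when all $m_k\le2$.

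3. *If $\mu$ is in the span of the $B_I$ and $0\le\mu\le CB_J$ for a constant $C$, then $\mu$ is a multiple of $B_J$.* In one variable, triangularity shows that $b_0(P)=\dots=b_{j-1}(P)=0$ if and only if $P=O(x^{d_j})$ at $0$. The operator defining $b_l$ in (3) has order exactly $m-l$ at $1$. So $b_{j+1}(P)=\dots=b_m(P)=0$ if and only if $P=O((1-x)^{m-j})$ at $1$. The function $B_j$ satisfies both bounds, and hence so does $\mu$.

   In several variables, apply this in $x_k$ for every value of the other variables. The coefficient of $B_I$ in $\mu$ then vanishes whenever $i_k\ne j_k$.

4. *Minimality.* Suppose that $V\subset S\subset\operatorname{conv}\{G_J\}$, where $S$ has at most $N$ vertices. The $N$ monomials are linearly independent, so $V$ spans $\mathbb R^N$. Thus $S$ has exactly $N$ linearly independent vertices $W_I$. Write
$$F=\sum_I\mu_IW_I,\qquad W_I=\sum_JM_{JI}G_J.$$
The $\mu_I$ are nonnegative functions in the span of the $B_J$. The matrix $M$ is nonnegative and invertible, and $B_J=\sum_IM_{JI}\mu_I$.

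   Some term in the expansion of $\det M$ is nonzero, so the $W_I$ can be relabelled to make every $M_{JJ}>0$. Then $0\le\mu_J\le B_J/M_{JJ}$, and step 3 gives $\mu_J=c_JB_J$. Comparing the two expansions of $F$ yields $c_JW_J=G_J$, and the constant coordinate gives $c_J=1$. Hence $S=\operatorname{conv}\{G_J\}$.

The last assertion of the theorem follows from steps 1, 2 and 4. □
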